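\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pd}{\mathcal{P}_2(\mathbb{R}^d)}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\qedsymbol}{$\bullet$}

\newtheorem{Prop}{Proposition}[section]
\newtheorem{Lemm}[Prop]{Lemma}
\newtheorem{Theo}[Prop]{Theorem}
\newtheorem{Coro}[Prop]{Corollary}
\theoremstyle{definition}
\newtheorem{Nota}[Prop]{Remark}

\begin{document}

\title{\sc Limit laws for wide consensus aggregation in the Wasserstein space. Validity and failure in high dimension.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
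Trimmed barycenters and trimmed variances of a random probability on $\R^d$ are known to be consistent. We obtain their limit laws. Under a moment condition and a density condition at the trimming radius, the sample trimmed variance has a $\sqrt n$ limit law in every dimension. No uniqueness, curvature or smoothness of transport maps is required. When there are several trimmed barycenters and the data are absolutely continuous, the sample trimmed barycenter converges in law to the minimizer of a Gaussian process. Without the density condition we obtain a limit law for $d\le3$ and a rate faster than $n^{-1/4}$ for all $d$. The condition cannot be dropped in general: for $d\ge9$ the $\sqrt n$ rate fails for a Baire generic population, even though its trimmed barycenter is unique.
\end{abstract}

\noindent{\small\textsc{AMS Subject Classification:} Primary: 60F05, 62F35. Secondary: 49Q22, 62G20.}

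\noindent{\small\textsc{Keywords:} Trimmed barycenter, trimmed variance, Wasserstein distance, impartial trimming, central limit theorem.}

\section{Introduction.}

When many units each report a probability distribution, a robust summary can be obtained by discarding the most discrepant reports and averaging the others. The dispersion of the retained reports measures how much agreement has been reached, and it guides the choice of the proportion to discard. This paper studies the sampling fluctuations of that dispersion and of the summary itself.

Let $\Pd$ be the set of probabilities on $\R^d$ with finite second moment, with the distance
\[
\W_2(P,Q)=\inf\{(\E|X-Y|^2)^{1/2}:\ \mathcal L(X)=P,\ \mathcal L(Y)=Q\}.
\]
Given $\alpha\in(0,1)$ and a probability $\mu$ on $\Pd$, an $\alpha$-trimming of $\mu$ is a probability $\mu^*\le\mu/(1-\alpha)$. We write $\mathcal T_\alpha(\mu)$ for the set of these. The \emph{trimmed variance} of $\mu$ is
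\[
\Var_\alpha(\mu)=\inf_{\nu\in\Pd}\ \inf_{\mu^*\in\mathcal T_\alpha(\mu)}\int\W_2^2(P,\nu)\,\mu^*(dP),
\]
and a minimizing $\nu$ is a \emph{trimmed barycenter}. These notions are due to \'Alvarez-Esteban, del Barrio, Cuesta-Albertos and Matr\'an \cite{ABCM}, who proved existence and a strong law of large numbers. If $\mu_n$ is the empirical law of a sample from $\mu$, then almost surely $\Var_\alpha(\mu_n)\to\Var_\alpha(\mu)$, and the trimmed barycenters converge provided that $\mu$ has only one.

Del Barrio et al.\ \cite{BCMM} extended this consistency to trimmed $k$-barycenters. For the Huber-type barycenters of Cardoso-Perell\'o and Gonz\'alez-Sanz \cite{CG}, consistency is known in all dimensions and a limit law for $d=1$. Finer results on impartial trimming, such as the central limit theorem of Garc\'{\i}a-Escudero et al.\ \cite{GGM} and the parametric bounds of Br\'echeteau et al.\ \cite{BFL}, concern finite-dimensional data. Without trimming, rates for Wasserstein barycenters are available under regularity assumptions \cite{LPRS,CDM}. Dubey and M\"uller \cite{DM} prove a central limit theorem for Fr\'echet variances under uniqueness and an entropy condition on the metric space. We know of no limit law for trimmed variances of nonparametric populations in $\Pd$ with $d\ge2$.

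Our main result, Theorem \ref{main}, gives such a law in every dimension. It also describes the behavior of the sample trimmed barycenter when the uniqueness hypothesis of \cite{ABCM} fails. Besides moments, it only asks that the distance from the data to a nearly optimal center have a density, bounded above and below, near the trimming radius. An arbitrarily small Gaussian translation of the data produces this property when $d\ge2$. Theorems \ref{general} and \ref{failure} deal with populations that lack it. A $\sqrt n$ limit law persists for $d\le3$, but it is generically false for $d\ge9$.

The limit has the form found by Shapiro \cite{Sh} for stochastic programs. The usual route to it, a uniform central limit theorem for the losses, is closed in high dimension. We approximate the losses only from below. The splitting of a convex loss into a linear part and a nonnegative remainder is used in a related way by Carmon et al.\ \cite{CLY}. Our approximations are built by multiplicative weights, as in Hardt and Rothblum \cite{HR}. The counterexample borrows the use of chains of atoms as wires from Andoni et al.\ \cite{ANN}, and the computation of parities by switches from Verbin and Yu \cite{VY}. A link between locally decodable codes and slow uniform convergence was found by Bri\"et et al.\ \cite{BDG}.

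Section \ref{prelim} collects the background. Section \ref{results} states the results and discusses the hypotheses. Most proofs are deferred to Section \ref{proofs}.

We end with some notation. We put $\beta=1-\alpha$, $\mu f=\int f\,d\mu$, $\G_n=\sqrt n(\mu_n-\mu)$ and $\|P\|_p=(\int|x|^p\,dP)^{1/p}$. The mean of $P$ is $m_P$ and its centered version is $P^\circ$. The set of absolutely continuous elements of $\Pd$ is $\mathcal P_{2,ac}$. We denote by $\G$ the centered Gaussian process on $L^2(\mu)$ with covariance $\mu(fg)-\mu f\,\mu g$, and convergence in law by $\to_w$. The positive constants $c,C$ may change from line to line.

\section{Trimmed barycenters in Wasserstein space}\label{prelim}

We will use the following result, which combines Theorems 3.3 and 3.5 of \cite{ABCM}.

\begin{Theo}\label{known}
Every probability $\mu$ on $\Pd$ has a trimmed barycenter. If $\mu^j\to_w\mu$, then $\Var_\alpha(\mu^j)\to\Var_\alpha(\mu)$. Moreover, any sequence of trimmed barycenters of the $\mu^j$ is precompact, and its limit points are trimmed barycenters of $\mu$.
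\end{Theo}

Let $\B$ be the set of trimmed barycenters of $\mu$, and let $b_n$ be any measurably chosen trimmed barycenter of $\mu_n$. Put $V=\Var_\alpha(\mu)$ and $V_n=\Var_\alpha(\mu_n)$. By Theorem \ref{known}, $\B$ is compact and $\dist(b_n,\B)\to0$ a.s. We also recall that a law on $\Pd$ with finite variance that charges $\mathcal P_{2,ac}$ has a unique (untrimmed) barycenter \cite{AC,LL}.

For $\nu\in\Pd$ let $\ell_\nu(P)=\W_2^2(P,\nu)$. Let $I_\nu$ be the closed interval of $\beta$-quantiles of $\ell_\nu$ under $\mu$, and let $t_\nu=\min I_\nu$ be the squared trimming radius. Define
\[
\psi_{\nu,t}=\frac{\min(\ell_\nu,t)-\alpha t}{\beta}=t-\frac{(t-\ell_\nu)_+}{\beta},\qquad \psi_\nu=\psi_{\nu,t_\nu}.
\]
Every trimming satisfies $\mu^*\ell_\nu\ge t-\mu^*(t-\ell_\nu)_+\ge\mu\psi_{\nu,t}$. Equality holds when $t\in I_\nu$ and $\mu^*$ keeps the smallest values of $\ell_\nu$. This gives the formula of Rockafellar and Uryasev \cite{RU}:
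\begin{equation}\label{dual}
R_\mu(\nu):=\min_{\mu^*\in\mathcal T_\alpha(\mu)}\mu^*\ell_\nu=\max_{t}\mu\psi_{\nu,t}.
\end{equation}
The function $t\mapsto\mu\psi_{\nu,t}$ has right derivative $1-\mu(\ell_\nu\le t)/\beta$, and its maximizers form $I_\nu$. We write $e(\nu)=R_\mu(\nu)-V\ge0$.

\section{Limit laws for trimmed barycenters}\label{results}

We consider two conditions on $\mu$.
\begin{itemize}
\item[(M)] For all $p\ge2$ and $r>0$, the function $\|P^\circ\|_p$ is $\mu$-essentially bounded on $\{\|P^\circ\|_2\le r\}$.
\item[(D)] There are $\delta,c,C>0$ such that, whenever $\dist(\nu,\B)\le\delta$, the law of $\ell_\nu$ has a density on $[t_\nu-\delta,t_\nu+\delta]$ with values in $[c,C]$.
\end{itemize}
Condition (M) concerns only the shapes of the data, so $\mu$ itself need not have any moment. It holds if the data are log-concave, if their supports have uniformly bounded diameters, or if they lie in a location-scatter family whose generator has all moments. Condition (D) is discussed in Subsection \ref{locations}.

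\begin{Theo}\label{main}
Let $d\ge1$ and $\alpha\in(0,1)$, and assume {\rm(M)} and {\rm(D)}. Then $b\mapsto\G\psi_b$ has a continuous version on $\B$, and
\[
\sqrt n\,(V_n-V)\to_w\min_{b\in\B}\G\psi_b .
\]
If moreover $\mu(\mathcal P_{2,ac})>\alpha$, the minimum is a.s.\ attained at a single point $b^*$, and
\[
\big(\sqrt n\,(V_n-V),\,b_n\big)\to_w(\G\psi_{b^*},\,b^*)\quad\text{in }\R\times\Pd .
\]
\end{Theo}

Under the uniqueness hypothesis of \cite{ABCM} this yields confidence intervals.

\begin{Coro}\label{normal}
Assume {\rm(M)}, {\rm(D)} and $\B=\{b\}$. Let $\hat t_n$ be a sample $\beta$-quantile of $\ell_{b_n}$, and let $\hat\sigma_n^2$ be the sample variance of $\min(\ell_{b_n},\hat t_n)/\beta$. Then $\sqrt n\,(V_n-V)/\hat\sigma_n\to_wN(0,1)$.
\end{Coro}

We turn to populations that may have atoms or gaps at the trimming radius.

\begin{Theo}\label{general}
Assume only {\rm(M)}.
\begin{itemize}
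\item[{\rm(a)}] If $d\le3$, then $\sqrt n\,(V_n-V)\to_w\min_{b\in\B}\max_{t\in I_b}\G\psi_{b,t}$.
\item[{\rm(b)}] If $d\ge4$, then $V_n-V=O_{\Prob}(n^{-\gamma})$ for every $\gamma<\frac{d+2}{4d-4}$.
\end{itemize}
\end{Theo}

Some loss in the exponent is unavoidable in high dimension. Let $\mathcal E$ be the set of $P$ with $\int e^{|x|}dP\le2$. The probabilities on $\mathcal E$ satisfy (M), and they form a compact metrizable space under weak convergence.

\begin{Theo}\label{failure}
Let $d\ge9$ and $\alpha\in(0,1)$. Every $\mu$ in a dense $G_\delta$ set of probabilities on $\mathcal E$ has a unique trimmed barycenter and satisfies
\[
\limsup_{n\to\infty}\Prob\big(V_n<V-n^{-\gamma}\big)=1\quad\text{for every }\gamma>\frac{d+4}{3d}.
\]
Since $\frac{d+4}{3d}<\frac12$, the sequence $\sqrt n\,(V_n-V)$ is not tight.
\end{Theo}

\begin{Nota}
The exponents in Theorems \ref{general}(b) and \ref{failure} do not match, and we do not decide whether the $\sqrt n$ rate needs (D) when $4\le d\le8$. No rate is claimed for $\dist(b_n,\B)$, since nothing is assumed about the growth of $R_\mu$ away from $\B$.
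\end{Nota}

\subsection{Random locations}\label{locations}

Randomness in the locations of the data suffices for (D), whatever their shapes.

\begin{Prop}
Let $d\ge2$, and let $\mu$ be the law of the translate of a random element $P'$ of $\Pd$ by a random vector $Z$. Assume that $Z$ has a conditional density given $P'$ that is bounded above by a constant and, on each bounded set, below by a positive constant. Then {\rm(D)} holds for every $\alpha$.
\end{Prop}

\begin{proof}
For $\nu$ near $\B$, both $m_\nu$ and $t_\nu$ are bounded. We have $\ell_\nu=|m_{P'}+Z-m_\nu|^2+w$, where $w=\W_2^2((P')^\circ,\nu^\circ)$. In polar coordinates, the conditional density of $\ell_\nu$ at $t$ is at most $C(t-w)^{d/2-1}1_{\{w<t\}}$. This gives the upper bound. It also gives $\Prob(w\le t_\nu-2\delta)\ge\mu(\ell_\nu\le t_\nu-2\delta)\ge\beta/2$ for small $\delta$. Take $r$ with $\Prob(|m_{P'}|>r)\le\beta/4$. The event $\{w\le t_\nu-2\delta,\ |m_{P'}|\le r\}$ has probability at least $\beta/4$. On it, the conditional density is at least $c\delta^{d/2-1}$ throughout $[t_\nu-\delta,t_\nu+\delta]$.
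\end{proof}

Translations do not affect (M). Hence, for $d\ge2$, Theorem \ref{main} applies to any population satisfying (M) after an independent $N(0,\sigma^2I)$ translation, however small $\sigma>0$ is.

\section{Technical details and proofs}\label{proofs}

\subsection{Supplementary results}

We use symmetrization, the contraction principle and Dudley's entropy bound in their standard forms \cite{BLM,VW}, together with the following facts.
\begin{itemize}
\item[(T1)] (Talagrand's inequality, \cite[Chapter 12]{BLM}.) Let $S=\max_f|\G_nf|$ over a finite class with $|f|\le s$ and $\mu f^2\le\sigma^2$. For $x\ge1$, with probability at least $1-e^{-x}$, we have $S\le C(\E S+\sigma\sqrt x+sx/\sqrt n)$.
\item[(T2)] (Bronshtein \cite{Br}.) The convex $A$-Lipschitz functions on $[-\rho,\rho]^d$ that vanish at $0$ have a uniform $v$-net of log-cardinality at most $C_d(A\rho/v)^{d/2}$.
\item[(T3)] (Kim and Pollard \cite[Lemma 2.6]{KP}.) A continuous Gaussian process on a compact metric space, whose increments between distinct points have positive variance, has a.s.\ a unique minimizer.
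\item[(T4)] (Mean central limit theorem, see \cite{Go}.) For independent symmetric signs $\xi_j$ and $x\in[-1,1]^T$, the $\W_1$ distance between $\mathcal L(\sum_jx_j\xi_j)$ and $N(0,|x|^2)$ is bounded by an absolute constant.
\end{itemize}

\begin{Lemm}
In proving Theorems \ref{main} and \ref{general} and Corollary \ref{normal}, we may assume that $\mu$ is supported in a set
\[
\K=\{P:\ \|P\|_p\le M_p\text{ for all integers }p\ge2\}.
\]
In that case $\B\subset\K$ and $b_n\in\K$.
\end{Lemm}

\begin{proof}
Choose $r,\eta>0$ with $\mu(\|P\|_2\le r)>\max(\alpha,\beta)+\eta$. Almost surely $\mu_n$ eventually has the same property. For a law with this property the trimmed variance is at most $r^2$, and each trimming gives mass at least $\eta$ to $\{\|P\|_2\le r\}$. So its trimmed barycenters satisfy $\|b\|_2\le r_1:=r+r/\sqrt\eta$. If $\|\nu\|_2\le r_1+1$, the $\beta$-quantiles of $\ell_\nu$ are at most $(r+r_1+1)^2$, whereas $\ell_\nu(P)>(r+r_1+2)^2$ when $\|P\|_2>r+2r_1+3$. Replace all these $P$ by one fixed Gaussian law with the same property. This preserves (D) (with $\delta\le1$) and the objects in the statements, and it does not decrease $\mu(\mathcal P_{2,ac})$. By (M) the new law is supported in some $\K$.

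A trimmed barycenter $b$ is now a barycenter of a law $\lambda$ on $\K$. Draw $P\sim\lambda$ and, given $P$, an optimal coupling $(X,Y)$ of $(P,b)$. Then $Y$ is independent of $P$. With $Y'=\E(X|Y)$,
\[
\lambda\ell_b=\E|Y-Y'|^2+\E|X-Y'|^2\ge\E|Y-Y'|^2+\lambda\ell_{\mathcal L(Y')}.
\]
Hence $Y=Y'$, and Jensen's inequality gives $b\in\K$.
\end{proof}

We make this assumption until the end of Subsection \ref{secgeneral}. Let $\K'$ be defined as $\K$, with $M_p+1$ in place of $M_p$. Both sets are compact. The map $\nu\mapsto\ell_\nu$ is Lipschitz from bounded sets of $\Pd$ to $C(\K)$. The endpoints of $I_\nu$ and the function $\psi_\nu$ are in turn Lipschitz functions of $\ell_\nu\in C(\K)$.

\subsection{Approximation of the losses from below}

Let $h$ be a small power of $1/2$ and put $\ep=h^{1+d/2}$. We write $A\lessapprox B$ if $A\le C_\eta h^{-\eta}B$ for every $\eta>0$.

\emph{Discretization.} By the moment bounds there is an integer $\rho\lessapprox1$ such that projection on $[-\rho,\rho]^d$ moves each element of $\K'$ by at most $\ep^2$. After projecting, round the coordinates towards $0$ to the grid $\mathcal Y=\ep^2\mathbb Z^d\cap[-\rho,\rho]^d$. Then round the masses down to multiples of $\ep^4/(\rho^2|\mathcal Y|)$ and put the excess at $0$. This defines a measurable map $\nu\mapsto\tilde\nu$ from $\K'$ to a finite set $\mathcal D$. It increases no moment, and
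\[
\W_2(\nu,\tilde\nu)\le C\ep^2,\qquad |\mathcal Y|+\log|\mathcal D|\le h^{-C}.
\]
Split $\mathcal Y$ into $\lessapprox h^{-d}$ \emph{cells} of diameter at most $\sqrt d\,h$. The cell masses of $\tilde\nu$ can be specified with $\lessapprox h^{-d}$ bits.

Let $\Phi$ be the set of functions $|y|^2-f(y)$ on the cube, with $f$ convex, $2\sqrt d\rho$-Lipschitz and $f(0)=0$. By Kantorovich duality, for each probability $\nu'$ on $\mathcal Y$ and each $P\in\K$ we can fix $\varphi_{P,\nu'}\in\Phi$, depending on $P$ only through $\tilde P$, such that
\begin{equation}\label{subgrad}
\W_2^2(\tilde P,\nu'')\ge\W_2^2(\tilde P,\nu')+\int\varphi_{P,\nu'}\,d(\nu''-\nu')\quad\text{for all }\nu''\text{ on }\mathcal Y.
\end{equation}

\emph{Updates.} Given $\tilde\nu$, start from the measure $\nu'$ that has the same cell masses and is uniform on each cell. Suppose that $g$ oscillates by at most $s$ on each cell and that $\int g\,d(\tilde\nu-\nu')\ge a>0$. An \emph{update with threshold $a$} multiplies $\nu'$ by $\exp(ag/s^2)$ and renormalizes each cell to its previous mass. By Hoeffding's lemma on each cell, the relative entropy of $\tilde\nu$ with respect to $\nu'$ decreases by at least $a^2/s^2-a^2/(8s^2)$. It is initially at most $\log|\mathcal Y|$. Hence any sequence of updates satisfies
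\begin{equation}\label{budget}
\sum_{\text{updates}}a^2/s^2\le2\log|\mathcal Y|.
\end{equation}

\begin{Lemm}\label{net}
For small $h$ there are a finite set $\Net_h$ with $\log|\Net_h|\lessapprox h^{-d}$, a measurable map $\pi_h:\K'\to\Net_h$ and uniformly bounded functions $\Lambda_\nu$ on $\K$ such that, with $\nu'=\pi_h\nu$:
\begin{itemize}
\item[{\rm(a)}] $\W_2(\nu,\nu')\le Ch$, and $\pi_h(\K)\subset\K'$;
\item[{\rm(b)}] $\psi_{\nu,t_{\nu'}}\ge\psi_{\nu'}+\Lambda_\nu-C\ep^2$ and $\mu\Lambda_\nu^2\le C\ep^2$;
\item[{\rm(c)}] if {\rm(D)} holds and $\dist(\nu,\B)\le\delta/2$, then $\mu\Lambda_\nu\ge-C\ep^2$;
\item[{\rm(d)}] $\E\sup_{\nu\in\K'}|\G_n\Lambda_\nu|\lessapprox h+h^{1-d}/\sqrt n$.
\end{itemize}
\end{Lemm}

\begin{proof}
Functions in $\Phi$ oscillate by at most $s=C\rho h\le1$ on each cell. For each probability $\nu'$ on $\mathcal Y$ consider the sets
\[
\Big\{P\in\K:\ \Big|\int\varphi_{P,\nu'}\,d(\nu''-\nu')\Big|>\ep\Big\},\qquad\nu''\in\mathcal D.
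\]
Fix a list of $\lceil\ep^{-2}(1+\log|\mathcal D|)\rceil\le h^{-C}$ elements of $\K$ that meets every one of these sets whose $\mu$-measure exceeds $\ep^2$. A random sample from $\mu$ does so with positive probability.

Given $\nu$, perform updates of the following two kinds, according to a fixed rule, as long as one is possible:
\begin{itemize}
\item[1.] $g=\pm\varphi_{P,\nu'}$ with $P$ in the list of the current $\nu'$, and threshold $\ep$;
\item[2.] $g=-\int_{\{\ell_{\nu'}<t_{\nu'}\}}\varphi_{P,\nu'}\,\mu(dP)$, and threshold $\ep^2$.
\end{itemize}
By (\ref{budget}) there are at most $h^{-C}$ updates, and $\lessapprox h^2/\ep^2=h^{-d}$ of them are of the first kind. Let $\pi_h\nu$ be the final measure. An update of the second kind is determined by the current measure. So $\pi_h\nu$ is determined by the cell masses, the total number of updates, and the time, sign and list position of each update of the first kind. This proves the bound on $|\Net_h|$. Claim (a) holds because cell masses are preserved.

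Now let $\nu'=\pi_h\nu$, $t'=t_{\nu'}$ and $H(P)=\int\varphi_{P,\nu'}\,d(\tilde\nu-\nu')$. Since the cell masses agree and no update is possible,
\[
|H|\le s,\qquad\mu(|H|>\ep)\le\ep^2,\qquad\mu\big(H1_{\{\ell_{\nu'}<t'\}}\big)\ge-\ep^2 .
\]
By (\ref{subgrad}), $\ell_\nu\ge\ell_{\nu'}+H-C\ep^2$. Hence (b) holds with
\[
\beta\Lambda_\nu=\min(\ell_{\nu'}+H,t')-\min(\ell_{\nu'},t').
\]
The difference $\beta\Lambda_\nu-H1_{\{\ell_{\nu'}<t'\}}$ is at most $|H|$ in absolute value, and it vanishes unless $|\ell_{\nu'}-t'|\le|H|$. Its integral is therefore at least $-\ep\,\mu(|\ell_{\nu'}-t'|\le\ep)-\ep^2$. Condition (D) at $\nu'$ gives (c).

For (d), fix $\nu'$ and consider the finitely many functions $\Lambda_\nu$ with $\pi_h\nu=\nu'$. Subtract from $\varphi_{P,\nu'}$ its minimum on each cell. This leaves $H$ unchanged and gives functions $r_P$ with values in $[0,s]$. For each $P$, the value $\Lambda_\nu(P)$ is a fixed $\beta^{-1}$-Lipschitz function of $H(P)$ that vanishes at $0$. Symmetrization and contraction, with random signs $\xi_i$, give
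\[
\E\max_{\pi_h\nu=\nu'}|\G_n\Lambda_\nu|\le\frac C{\sqrt n}\,\E\max_{y\in\mathcal Y}\Big|\sum_{i=1}^n\xi_i\,r_{P_i}(y)\Big|\le Cs\sqrt{\log|\mathcal Y|}.
\]
By (T1) and a union bound over $\nu'$, the expectation in (d) is $\lessapprox h+\ep h^{-d/2}+h^{1-d}/\sqrt n$. Finally, $\ep h^{-d/2}=h$.
\end{proof}

For nearly optimal $\nu$ the approximation becomes two-sided in $L^2(\mu)$.

\begin{Lemm}\label{twosided}
Assume {\rm(D)}. If $h$ is small, $\nu\in\K'$ and $\dist(\nu,\B)\le\delta/2$, then
\[
\mu(\psi_\nu-\psi_{\pi_h\nu})^2\le C\big(h^{d+2}+e(\nu)\big).
\]
\end{Lemm}

\begin{proof}
Keep the notation $\nu',t'$. By Lemma \ref{net}(b), the bounded function $\Gamma=\psi_{\nu,t'}-\psi_{\nu'}-\Lambda_\nu+C\ep^2$ is nonnegative. Since $|t'-t_\nu|\le Ch\le\delta$, the lower bound in (D) gives $\mu\psi_{\nu,t'}\le R_\mu(\nu)-c(t'-t_\nu)^2$. Also $\mu\psi_{\nu'}=R_\mu(\nu')\ge V$. Together with Lemma \ref{net}(c), these inequalities yield
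\[
\mu\Gamma+c(t'-t_\nu)^2\le e(\nu)+C\ep^2 .
\]
It remains to note that $\mu\Gamma^2\le C\mu\Gamma$ and $|\psi_\nu-\psi_{\nu'}|\le\Gamma+|\Lambda_\nu|+C\ep^2+|t'-t_\nu|/\beta$.
\end{proof}

\subsection{Proofs of Theorem \ref{main} and Corollary \ref{normal}}

We begin with an upper bound that does not need (D). Fix $b\in\B$ and let $\hat t$ be a sample $\beta$-quantile of $\ell_b$. By (\ref{dual}), $V_n\le\mu_n\psi_{b,\hat t}\le V+\G_n\psi_{b,\hat t}/\sqrt n$. Now $\dist(\hat t,I_b)\to0$, and the class $\{\psi_{b,t}:0\le t\le C\}$ is Lipschitz in $t$, hence Donsker. Therefore
\begin{equation}\label{upper}
\sqrt n(V_n-V)\le\max_{t\in I_b}\G_n\psi_{b,t}+o_{\Prob}(1).
\end{equation}
In the other direction, (\ref{dual}) and Lemma \ref{net}(b) give, with $\nu_n=\pi_hb_n$,
\begin{equation}\label{lower}
V_n-V\ge e(\nu_n)+\frac{\G_n\psi_{\nu_n}+\G_n\Lambda_{b_n}}{\sqrt n}+\mu\Lambda_{b_n}-C\ep^2 .
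\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{twosided}, the $L^2(\mu)$ entropy of $\{\psi_b:b\in\B\}$ at radius $C\ep$ is $\lessapprox\ep^{-2d/(d+2)}$. The exponent is less than $2$, so Dudley's theorem provides the continuous version.

Write $h_j=2^{-j}$, $\pi_j=\pi_{h_j}$ and $\Net_j=\Net_{h_j}$. Choose $J=J(n)$ with $h_J\asymp n^{-1/(2d+2)}$, and let $\nu_n=\pi_Jb_n\in\K'$. Then $\dist(\nu_n,\B)\to0$ a.s. Since $\sqrt n\,h_J^{d+2}\asymp h_J$ and $h_J^{1-d}/\sqrt n\asymp h_J^2$, inequality (\ref{lower}) and Lemma \ref{net}(c),(d) give
\begin{equation}\label{step1}
\sqrt n(V_n-V)\ge\sqrt n\,e(\nu_n)+\G_n\psi_{\nu_n}-o_{\Prob}(1).
\end{equation}

Fix a large $k$. Let $S_k$ be the set of $\nu'\in\Net_k$ for which the closure of $\pi_k^{-1}(\nu')$ meets $\B$, and choose $b(\nu')$ in that intersection. The closures of the other fibers are at a positive distance from $\B$, so $\pi_k\nu_n\in S_k$ eventually. Passing to the limit in Lemmas \ref{net}(a) and \ref{twosided}, we get
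\[
\W_2(\nu',b(\nu'))\le Ch_k,\qquad\mu(\psi_{\nu'}-\psi_{b(\nu')})^2\le Ch_k^{d+2}.
\]

Put $x_j=h_j^{-d-1/2}$. Apply (T1) to single functions and take a union bound. With probability at least $1-2^{-k}$,
\[
|\G_nf|\le C\big(\sqrt{x_j\,\mu f^2}+x_j/\sqrt n\big)
\]
holds for all $j\ge k$ and all $f=\psi_{\nu'}-\psi_{\nu''}$ with $\nu',\nu''\in\Net_j\cup\Net_{j+1}\cup b(S_k)$. We add these bounds along the chain
\[
b':=b(\pi_k\nu_n),\quad\pi_k\nu_n,\quad\pi_{k+1}\nu_n,\ \dots,\ \pi_J\nu_n,\quad\nu_n .
\]
Lemma \ref{twosided}, applied to $\nu_n$, gives
\begin{align*}
|\G_n(\psi_{\nu_n}-\psi_{b'})|&\le C\big(h_k^{3/4}+\sqrt{x_J\,e(\nu_n)}+x_J/\sqrt n\big)\\
&\le Ch_k^{3/4}+\sqrt n\,e(\nu_n)+Cx_J/\sqrt n .
\end{align*}
Here $x_J/\sqrt n\asymp h_J^{1/2}\to0$, and the term $\sqrt n\,e(\nu_n)$ is absorbed by (\ref{step1}).

Let $F_k$ be a finite $h_k$-net of $\B$ containing $b(S_k)$. Combining the last bound with (\ref{upper}) and (\ref{step1}), we find $\eta_k=Ch_k^{3/4}$ with the following property. With probability at least $1-2^{-k}-o(1)$, some $b'\in F_k$ satisfies
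\[
\G_n\psi_{b'}\le\min_{b\in F_k}\G_n\psi_b+\eta_k,\qquad|\sqrt n(V_n-V)-\G_n\psi_{b'}|+\W_2(b_n,b')\le\eta_k .
\]
Let $A\subset\R\times\Pd$ be closed. By the finite-dimensional central limit theorem, $\limsup_n\Prob((\sqrt n(V_n-V),b_n)\in A)$ is at most
\[
2^{-k}+\Prob\Big(\exists\,b'\in F_k:\ \G\psi_{b'}\le\min_{F_k}\G\psi_b+\eta_k,\ \dist\big((\G\psi_{b'},b'),A\big)\le\eta_k\Big).
\]
Let $k\to\infty$. By continuity, compactness and Fatou's lemma, the upper limit of this bound is at most the probability that $(\G\psi_b,b)\in A$ for some minimizer $b\in\B$. By the portmanteau theorem, sets $A=A_1\times\Pd$ give the first claim. The second follows once the minimizer is known to be unique.

For this, by (T3), suppose that $b,b'\in\B$ and that $\psi_b-\psi_{b'}$ is $\mu$-a.s.\ constant. Both functions have mean $V$, so they coincide. So do their essential suprema $t_b,t_{b'}$, and hence the sets $\{\ell_b<t_b\}$ and $\{\ell_{b'}<t_{b'}\}$. By (D) this common set has measure $\beta$. Thus $b$ and $b'$ are barycenters of $\mu$ conditioned on it. If $\mu(\mathcal P_{2,ac})>\alpha$, this conditional law charges $\mathcal P_{2,ac}$, and so $b=b'$.
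\end{proof}

\begin{proof}[Proof of Corollary \ref{normal}]
Almost surely $\ell_{b_n}\to\ell_b$ uniformly on $\K$ and $\hat t_n\to t_b$. Hence $\hat\sigma_n^2$ converges to the variance of $\psi_b$, which is positive by (D).
\end{proof}

\subsection{Proof of Theorem \ref{general}}\label{secgeneral}

\begin{Lemm}\label{entropy}
Let $a_d=\max\{\frac d2,\frac{4d}{d+4}\}$. For every $\eta>0$, the set $\{\ell_\nu:\nu\in\K'\}$ has $u$-nets in $C(\K)$ of log-cardinality at most $C_\eta u^{-a_d-\eta}$.
\end{Lemm}

\begin{proof}
Put $u=h^{(d+4)/4}\ge\ep^2$. Take the nets of $\Phi$ given by (T2) at the scales $v=u,2u,4u,\dots$ up to $C\rho^2$. Up to a uniform error $u$, each $\varphi\in\Phi$ is a telescoping sum $\sum_vg_v$. Here $g_v$ belongs to a symmetric set $\Phi_v$ of $C\rho$-Lipschitz functions bounded by $3v$, with $\log|\Phi_v|\lessapprox v^{-d/2}$. The oscillation of $g_v$ on a cell is $\lessapprox\min(v,h)$.

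Perform updates with threshold $u$ and functions from the sets $\Phi_v$ as long as possible. At the end $\sup_\Phi|\int\varphi\,d(\tilde\nu-\nu')|\lessapprox u$, and (\ref{subgrad}) gives $\sup_\K|\ell_\nu-\ell_{\nu'}|\lessapprox u$. By (\ref{budget}), the number of bits needed to describe $\nu'$ is
\[
\lessapprox h^{-d}+\sum_vv^{-d/2}\min(v,h)^2u^{-2}\lessapprox u^{-a_d}.
\]
Indeed, the summand is largest at $v\asymp h$ if $d\le4$, and at $v=u$ if $d\ge4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
If $d\le3$ then $a_d<2$, so $\{\psi_{\nu,t}:\nu\in\K,\ 0\le t\le C\}$ is Donsker by the bracketing theorem \cite[Section 2.5]{VW}. The interval $I_\nu$ depends continuously on $\nu$. Hence the processes $Z_n(\nu)=\max_{t\in I_\nu}\G_n\psi_{\nu,t}$ converge in law in $C(\K)$ to the corresponding maxima of $\G$. By (\ref{dual}) and asymptotic equicontinuity,
\[
\sqrt n(V_n-V)\ge Z_n(b_n)\ge\min_\B Z_n-o_{\Prob}(1).
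\]
The reverse bound follows by applying (\ref{upper}) on finite nets of $\B$. This proves (a).

If $d\ge4$, then $a_d=d/2$. Dudley's bound for the finite set $\pi_h(\K)\subset\K'$ gives
\[
\E\max_{\nu\in\pi_h(\K)}|\G_n\psi_\nu|\lessapprox\int_0^C\min(h^{-d/2},u^{-d/4})\,du\lessapprox h^{2-d/2}.
\]
By (\ref{lower}) and Lemma \ref{net}(b),(d),
\[
\E(V-V_n)_+\lessapprox h^{1+d/2}+h^{2-d/2}/\sqrt n+h^{1-d}/n .
\]
The choice $h\asymp n^{-1/(2d-2)}$, together with (\ref{upper}), proves (b).
\end{proof}

\subsection{A transport network}

We build a family of measures $\nu_x$, $x\in[-1,1]^T$, and two kinds of data. The first kind reads individual bits of $x$. The second kind, when partially trimmed, forces $x$ to be close to a vector of signs. The notation of the last two subsections is independent of the previous ones.

Fix an even integer $r\ge2$ and a power of two $q\ge4$, large in terms of $r$ and $d$. Let $U=\mathbb F_q^r$ and $K=q^r$. Each point of $U$ lies on $N=(K-1)/(q-1)$ affine lines, and $K/q\le N\le2K/q$. The depth $L$ will tend to infinity, and $T=K^L$. \emph{Constants never depend on $L$.}

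\medskip\noindent\emph{The code.} Let $\mathcal C$ be the set of words in $\{\pm1\}^U$ whose product along every line is $1$. In additive notation $\mathcal C$ is the kernel of a $0$--$1$ matrix, whose rank is the same over $\mathbb F_2$ and $\mathbb F_q$. Over $\mathbb F_q$ the kernel contains the Reed--Muller code of polynomials of degree at most $q-2$. So $\dim\mathcal C\ge\binom{q-2+r}{r}\ge K/q$ for large $q$. Hence there is a set $I\subset U$ with $|I|=K/q$ on which words of $\mathcal C$ take arbitrary values. Call $z\in\{\pm1\}^{U^L}$ a \emph{codeword} if it belongs to $\mathcal C$ in each of its $L$ variables. By taking tensor products, codewords take arbitrary values on $I^L$. Both constant words are codewords, since $q$ is even.

\medskip\noindent\emph{Blocks and wires.} Place $K$ disjoint closed balls of radius $K^{-1/d}/q$ in the open unit ball, and iterate the corresponding homotheties $L$ times. We obtain \emph{blocks} of height $k$, indexed by $w\in U^{L-k}$, with children $wu$, $u\in U$. The $T$ blocks of height $0$ are the \emph{leaves}. They have centers $y_j$, $j\in U^L$, and radius $h=T^{-1/d}q^{-L}$. Each block has four \emph{terminals}, $\mathrm{in}_\pm$ and $\mathrm{out}_\pm$, which are the points of its boundary in the directions $\pm e_1$ and $\pm e_2$.

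In a block of height $k\ge1$, consider its terminals and those of its children. Join each ordered pair of them by an oriented polygonal arc, called a \emph{wire}, of capacity $N^{k-1}$. Apart from their ends, the wires are disjoint and lie in the open block, outside the children. This is possible because $d\ge3$. We use the same pattern in every block.

Fix a small $\kappa\in(0,1/4)$. The leaf $j$ has four \emph{corners} $y_j+\kappa h(se_1+s'e_2)$, labeled $(j,s,s')$ with $s,s'=\pm1$. Each corner has two wires of capacity $1$, each made of two segments. One comes from $\mathrm{in}_s$ through $y_j+h(se_1/2+\kappa s'e_2)$. The other goes to $\mathrm{out}_{s'}$ through $y_j+h(\kappa se_1+s'e_2/2)$.

We subdivide each wire by \emph{nodes} into a bounded number of straight \emph{edges}, leaving the segments that touch a corner undivided. Terminals and corners count as nodes. The subdivision can be chosen so that
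\begin{itemize}
\item[(G)] distinct nodes are at least $ch$ apart, and the midpoint $m$ of an edge $[y,y']$ satisfies $|m-y''|^2\ge|m-y|^2+ch^2$ for every node $y''\ne y,y'$.
\end{itemize}
To see this, it suffices that the closed ball having an edge as its diameter contain no other node. Indeed, up to scale only finitely many local patterns occur, and all scales are at least $h$. Around each vertex of a wire, other than a corner, take a sphere whose radius is a small fixed multiple of that of its block. For a terminal this means the block on whose boundary it lies. Put nodes at the vertex and at the points where the segments to be divided cross the sphere. The diametral ball of each resulting edge lies inside the sphere and touches it at one point only. The remaining parts of these segments are at a positive distance from all other segments and from the boundaries of the blocks, so a fine subdivision works there. For a segment touching a corner, the diametral ball lies in the open leaf, and no node of the leaf projects onto the interior of the segment. This proves (G).

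All nodes other than corners are at distance at least $h/2$ from every $y_j$.

For $x\in[-1,1]^{U^L}$, give mass $(1+ss'x_j)/2$ to the corner $(j,s,s')$. Give each interior node of a wire a mass equal to the capacity of the wire. Give each terminal of a block of height $k$ the mass $C_1N^k$, with $C_1$ a large constant. The total mass $Z$ does not depend on $x$, and
\[
2T\le Z\le C\sum_kK^{L-k}N^k\le CT.
\]
Dividing by $Z$ we obtain a probability $\nu_x$. All masses below are described before division by $Z$.

\medskip\noindent\emph{Tests.} A \emph{test} consists of a set of \emph{active} wires, which includes all the wires of the leaves, and of supplies $\sigma(v)$ at the terminals. The supplies add up to zero, and $|\sigma(v)|\le N^k$ at height $k$. We identify the test with the following probability $P$. Put the capacity of each active wire at the midpoint of each of its edges, and the capacity of each inactive wire at each of its interior nodes. At a terminal $v$ of height $k$ put the mass
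\[
C_1N^k+\sigma(v)-(\text{capacity of the active wires leaving }v)-1_{\{v\text{ is an out terminal of a leaf}\}}.
\]
The total mass is again $Z$. Let $c_P$ be the $P$-integral of the squared distance to the set of nodes.

A \emph{flow} assigns to each active wire outside the leaves a value between $0$ and its capacity. It also assigns to each corner $(j,s,s')$, regarded as an arc from $\mathrm{in}_s$ to $\mathrm{out}_{s'}$, a value between $0$ and $(1+ss'x_j)/2$. The \emph{imbalance} at a terminal $v$ is $|\text{outflow}-\text{inflow}-\sigma(v)|$. Let $D(P,x)$ be the least total imbalance of a flow.

\begin{Lemm}\label{flow}
We have $\W_2^2(P,\nu_x)\ge c_P+ch^2D(P,x)/T$. If $D(P,x)=0$, then $\W_2^2(P,\nu_x)=c_P$.
\end{Lemm}

\begin{proof}
Take a flow with no imbalance. If a corner of mass $m$ carries $f$, assign $f$ to its incoming wire and $f+1-m$ to its outgoing wire. On every active wire let each midpoint send the assigned value to the next node, and the rest to the previous node. Leave all other mass in place. This transports $P$ to $\nu_x$ at cost $c_P$.

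Conversely, suppose that a plan sends a mass $M$ to nodes that are not nearest ones. By (G) it costs at least $c_P+ch^2M/Z$. Delete this part of the plan. Define the flow on a wire outside the leaves as the mass that its last midpoint delivers to its end. Define the flow on a corner in the same way from its incoming wire. Now balance the masses along each wire and at each corner. The deliveries to the terminals differ from those of the previous paragraph by at most the deleted mass sent from or to that wire or corner. Each deleted unit is counted at most once at its origin and once at its destination. Thus $D(P,x)\le2M$.
\end{proof}

We define recursively how to \emph{connect} a block $w$ of height $k$ for an address $a\in U^k$. For $k=0$ there is nothing to do. For $a=(a_1,a')$, connect for $a'$ all the children $wu$ with $u\ne a_1$. Then, for each line $\{a_1,u_1,\dots,u_{q-1}\}$ and both signs $s$, activate the wires
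\[
\mathrm{in}_s(w)\to\mathrm{in}_s(wu_1),\quad\mathrm{out}_s(wu_i)\to\mathrm{in}_s(wu_{i+1}),\quad\mathrm{out}_s(wu_{q-1})\to\mathrm{out}_s(w).
\]
We use two kinds of tests.
\begin{itemize}
\item The \emph{reading test} $P_{a,s}$, for $a\in I^L$ and $s=\pm1$, connects the unit ball for $a$. It has supply $N^L$ at $\mathrm{in}_+$ and $-N^L$ at $\mathrm{out}_s$ of that ball.
\item A \emph{checking test} of height $k\in\{1,\dots,L\}$ is given by $a'\in U^{k-1}$ and one of the $N$ directions of lines. It connects all the blocks of height $k-1$ for $a'$. For each $w$ of height $k$ and each line $\{u_1,\dots,u_q\}$ in the given direction, it activates $\mathrm{out}_s(wu_i)\to\mathrm{in}_s(wu_{i+1})$ for both $s$. It has supplies $N^{k-1}$ at $\mathrm{in}_+(wu_1)$ and $-N^{k-1}$ at $\mathrm{out}_+(wu_q)$.
\end{itemize}
Put $p_0=T^{-1/2}q^{-2L}$. Give each reading test the weight $p(P)=p_0/|I|^L$. Let the checking tests of each height share equally the weight $(3q)^Lp_0$. The total weight $p$ and the gain $g$ that we aim at are
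\[
p=p_0\big(2+L(3q)^L\big)=o(T^{-1/2}),\qquad g:=h^2p_0q^{-L}=T^{-\frac12-\frac2d-\frac5r}.
\]
Finally, let $\Delta(x)=\sum_j(1-|x_j|)$.

\begin{Lemm}\label{tests}
{\rm(a)} If $z$ is a codeword, then $\W_2^2(P,\nu_z)=c_P$ for all checking tests and for all $P=P_{a,z(a)}$. For the other reading tests, $\W_2^2(P,\nu_z)\le c_P+4h^2$.

{\rm(b)} For every $x$,
\[
\sum_Pp(P)\big(\W_2^2(P,\nu_x)-c_P\big)\ge cg-Cph^2\Delta(x)/T .
\]
\end{Lemm}

\begin{proof}
(a) By induction, a block $w$ of height $k$ connected for $a$ can carry the flow $N^k$ from $\mathrm{in}_s$ to $\mathrm{out}_{sz(wa)}$. Indeed, each of its $N$ chains carries $N^{k-1}$ and multiplies the sign by $\prod_iz(wu_ia')=z(wa_1a')$. Lemma \ref{flow} gives the equalities. For any $P_{a,s}$, start from the plan of cost $c_P$ for the constant word $s$. The mass sent to the corners of a leaf comes from that leaf. Redistributing it among these corners costs at most $4h^2$.

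(b) Choose signs $z(j)$ with $z(j)x_j=|x_j|$. Call a line \emph{violated} at $(w,a')$ if the product of $z(wua')$ along it is $-1$. Define $E(j,\emptyset)=1-|x_j|$ for leaves and, at height $k\ge1$,
\[
E(w,a)=\sum_{u\in U}E(wu,a')+2N^{k-1}\,\#\{\text{lines through }a_1\text{ violated at }(w,a')\}.
\]
Consider any flow and a block $w$ connected for $a$. Let $S_{\rm in}$ be the flow entering $w$ from $\mathrm{in}_+$ minus the flow entering it from $\mathrm{in}_-$. Define $S_{\rm out}$ likewise from the flows reaching $\mathrm{out}_\pm$ from inside. We claim that
\begin{equation}\label{signal}
|S_{\rm out}-z(wa)S_{\rm in}|\le E(w,a)+\text{total imbalance at the proper sub-blocks of }w .
\end{equation}
In a leaf, the left side is twice the absolute difference of the flows on the two corners of mass $(1-|x_j|)/2$, so (\ref{signal}) holds. At height $k$, apply (\ref{signal}) successively to the children in a chain, adding the imbalances at their terminals. The signed flow entering the chain is at most $N^{k-1}$ in absolute value. So replacing $\prod_iz(wu_ia')$ by $z(wa)$ costs at most $2N^{k-1}$, and only if the line is violated. Summing over the chains proves (\ref{signal}).

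Let $E_k$ be the average over $a\in U^k$ of $\sum_{w\in U^{L-k}}E(w,a)$, so that $E_0=\Delta(x)$. Let $D_k$ be the average of $D(P,x)$ over the checking tests of height $k$. Let $v_k$ be the average over $a'\in U^{k-1}$ of the total number of violated lines in the blocks of height $k$. Applying (\ref{signal}) along the chains of the checking tests, and summing over the $N$ directions, we get
\[
2N^{k-1}v_k\le N(E_{k-1}+D_k).
\]
A line contains a uniformly chosen $a_1$ with probability $q/K\le2/N$. Hence
\[
E_k=E_{k-1}+\frac qK\,2N^{k-1}v_k\le3E_{k-1}+2D_k,\qquad\text{so}\qquad E_L\le3^L\Big(\Delta(x)+\sum_kD_k\Big).
\]
For $a\in I^L$, inequality (\ref{signal}) gives $D(P_{a,-z(a)},x)\ge2N^L-E(\emptyset,a)$. The average of $E(\emptyset,a)$ over $I^L$ is at most $q^LE_L$. Therefore
\[
\sum_Pp(P)D(P,x)\ge p_0\big(2N^L-(3q)^L\Delta(x)\big)\ge2p_0Tq^{-L}-p\,\Delta(x),
\]
and Lemma \ref{flow} ends the proof.
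\end{proof}

\noindent\emph{Forcing signs.} Let $\omega_1+\omega_2=1$, with $\omega_1$ in a fixed compact subset of $(0,1)$. Define probabilities $A$ and $B_\xi$, for $\xi\in\{\pm1\}^{U^L}$ or $\xi=0$, as follows. They have the masses of $\nu_x$ at all nodes other than corners. In place of the corners of leaf $j$ they have unit masses at
\[
y_j\pm\frac{\kappa h}{\omega_1}e_1\quad\text{(for }A),\qquad y_j\pm\frac{\kappa h}{\omega_2}(e_2+\eta\xi_je_1)\quad\text{(for }B_\xi).
\]
We call these points \emph{free atoms}. Put
\[
F(\nu,\xi)=\omega_1\W_2^2(A,\nu)+\omega_2\W_2^2(B_\xi,\nu),\qquad\chi=4\eta\kappa^2h^2/Z.
\]
Fix $\theta\in(0,1)$. A law $\zeta$ on $\{\pm1\}^{U^L}$ is \emph{admissible} if its density with respect to the uniform law is at most $1/\theta$.

\begin{Lemm}\label{bulk}
If $\kappa$, and then $\eta>0$, are small enough constants, there is a number $F_0$ with the following properties. For sign vectors $z$ and $\xi$, $F(\nu_z,\xi)\le F_0-\chi\langle\xi,z\rangle$. For every $\nu\in\Pd$ and every admissible $\zeta$ there are $x\in[-1,1]^{U^L}$ and $e\ge0$ such that
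\[
\int F(\nu,\xi)\,d\zeta\ge F_0-\chi\int\langle\xi,x\rangle\,d\zeta+ce-\frac CT,\qquad\W_1(\nu,\nu_x)\le C\Big(\sqrt e+\frac e{h^2}\Big).
\]
\end{Lemm}

\begin{proof}
In this proof the constants do not depend on $\eta$. Let $X\sim A$, $X_\xi\sim B_\xi$ and $Y\sim\nu$ be coupled. Let $X'$ be the atom of $B_0$ that corresponds to $X_\xi$, and let $Y'=\omega_1X+\omega_2X'$. If $X'=y_j+s'\kappa he_2/\omega_2$, put
\[
H=2\eta\kappa h\,s'\xi_j\langle Y-y_j,e_1\rangle,
\]
and put $H=0$ if $X'$ is not free. Expanding the squares,
\[
\omega_1|X-Y|^2+\omega_2|X_\xi-Y|^2=|Y-Y'|^2+\omega_1\omega_2|X-X'|^2-H+\frac{(\eta\kappa h)^2}{\omega_2}1_{\{X'\text{ free}\}}.
\]
Call $(X,X')$ \emph{matched} if they are the same node or are free atoms of the same leaf. In both cases $Y'$ is a node. In the second case $|X-X'|^2=d_0^2:=\kappa^2h^2(\omega_1^{-2}+\omega_2^{-2})$. Set
\[
F_0=\frac{2T}Z\big(\omega_1\omega_2d_0^2+(\eta\kappa h)^2/\omega_2\big).
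\]
For $\nu=\nu_z$ there is a matched coupling with $Y=Y'$, which gives the first claim.

For the second claim take, for each $\xi$, a coupling in which $(X,Y)$ and $(X_\xi,Y)$ are optimal. If $X$ is free and the pair is unmatched, then $|X-X'|^2\ge h^2/16\ge2d_0^2$ for small $\kappa$. Hence
\begin{equation}\label{slack}
F(\nu,\xi)\ge F_0+c\,\E S-\E H,\qquad S:=|Y-Y'|^2+|X-X'|^21_{\{\text{unmatched}\}}.
\end{equation}
Put $e=\int\E S\,d\zeta$. Let $\hat Y$ be a node nearest to $Y$, chosen as a function of $Y$. Call the outcome \emph{bad} if the pair is unmatched or $\hat Y\ne Y'$. By (G), $S\ge ch^2$ on bad outcomes. Since $X$ is within $Ch$ of a node, we always have $|Y-\hat Y|\le C\sqrt S$.

Choose one $\xi$ with $\E S\le e$, and consider the law of $\hat Y$ restricted to the outcomes that are not bad. At nodes other than corners it does not exceed $A$. On the corners of a leaf it is a $2\times2$ table whose row and column sums are at most $1/Z$. Such a table can be increased until all these sums equal $1/Z$. So the restricted law is dominated by some $\nu_x$. Consequently $\mathcal L(\hat Y)$, which does not depend on $\xi$, is within $Ce/h^2$ of $\nu_x$ in total variation. The bound on $\W_1$ follows.

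Define $\hat H$ as $H$, using the label $(j,s,s')$ of $\hat Y$, and put $\hat H=0$ if $\hat Y$ is not a corner. Then $H=\hat H$ unless the outcome is bad. In that case $|H|+|\hat H|\le C\eta h(h+\sqrt S)\le C\eta S$. Let $u=\int\xi\,d\zeta$. We have $|u_j|\le1$ and, by Bessel's inequality, $|u|^2\le1/\theta$. With expectations restricted to the event that $\hat Y$ is a corner,
\begin{align*}
\int\E\hat H\,d\zeta&\le2\eta\kappa^2h^2\,\E(ss'u_j)+C\eta\,\E\big(h^2u_j^2+|Y-\hat Y|^2\big)\\
&\le\chi\langle u,x\rangle+C\eta e+C/T .
\end{align*}
In the last step we replaced $\mathcal L(\hat Y)$ by $\nu_x$. Integrate (\ref{slack}) and take $\eta$ small.
\end{proof}

Let $c_\theta>0$ be the mean of a standard normal variable conditioned on its upper $\theta$-tail. This tail mean is a $\theta^{-1}$-Lipschitz function of the law for $\W_1$. So (T4) gives
\begin{equation}\label{tail}
\max_{\zeta\text{ admissible}}\int\langle\xi,x\rangle\,d\zeta=c_\theta|x|+O(1)
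\end{equation}
uniformly in $x$. Put $G_0=(1-p)(F_0-\chi c_\theta\sqrt T)+\sum_Pp(P)c_P$.

\begin{Lemm}\label{gadget}
Assume $2/d+5/r<1/2$. For large $L$, every $\nu$ and every admissible $\zeta$ satisfy
\[
(1-p)\int F(\nu,\xi)\,d\zeta+\sum_Pp(P)\W_2^2(P,\nu)\ge G_0+cg .
\]
\end{Lemm}

\begin{proof}
By projection we may take $\nu$ on the unit ball, where $\W_2^2(P,\cdot)$ is $4$-Lipschitz for $\W_1$. Take $x$ and $e$ from Lemma \ref{bulk}. Since $|x|^2\le T-\Delta(x)$, we have $|x|\le\sqrt T-\Delta(x)/(2\sqrt T)$. By (\ref{tail}) and Lemma \ref{tests}(b), the left side is at least
\[
G_0+cg-\frac CT+\frac{h^2\Delta(x)}T\Big(\frac c{\sqrt T}-Cp\Big)+\Big(ce-Cp\sqrt e-\frac{Cpe}{h^2}\Big).
\]
We have $p=o(T^{-1/2})$ and $p=o(h^2)$. So the first parenthesis is positive, and the second is at least $-Cp^2\ge-C/T$. Finally, $1/T=o(g)$.
\end{proof}

\subsection{Proof of Theorem \ref{failure}}

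For a finitely supported law $\lambda$ on $\Pd$, write $\Var(\lambda)=\min_\nu\lambda\ell_\nu$. The next lemma lets us attach the network to an arbitrary finite population.

\begin{Lemm}\label{split}
Let $O,O'\subset\R^d$ have diameters at most $D_0$ and be at distance at least $2D_0$. Let $Q_i$ and $S_i$ be finitely many probabilities on $O$ and $O'$ respectively, with weights $\lambda_i$, and let $m\in(0,1)$. Then
\[
\Var\Big(\sum_i\lambda_i\delta_{(1-m)Q_i+mS_i}\Big)\ge(1-m)\Var\Big(\sum_i\lambda_i\delta_{Q_i}\Big)+m\Var\Big(\sum_i\lambda_i\delta_{S_i}\Big).
\]
\end{Lemm}

\begin{proof}
Twice the left side is the minimum of $\sum_{i,k}\lambda_i\lambda_k\E|X_i-X_k|^2$ over couplings of the mixtures \cite{AC}. Take an optimal coupling. Let $J_i=1_{O'}(X_i)$ and $\delta_i=\sum_k\lambda_k\Prob(J_k\ne J_i)$, and let $i_0$ minimize $\delta_i$. The events $\{J_k>J_{i_0}\}$ and $\{J_k<J_{i_0}\}$ have the same probability. On each of them, redraw $X_k$ from its conditional law on the other. This preserves the marginals and changes the cost by at most $2D_0^2\delta_{i_0}-4D_0^2\sum_i\lambda_i\delta_i\le0$. All the $J_i$ now agree, and conditioning on their common value gives the claim.
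\end{proof}

\begin{proof}[Proof of Theorem \ref{failure}]
\emph{A dense set of populations.} Consider laws $\mu^0=\sum_i\pi_i\delta_{Q_i}$ with finitely many absolutely continuous, compactly supported atoms such that $\int e^{|x|}dQ_i<2$. We require that $\pi_i<\beta/3$ and that no subset of the weights add up to $\beta$. Such laws are dense. Their trimmings form the polytope $\{0\le\lambda_i\le\pi_i/\beta,\ \sum_i\lambda_i=1\}$. Each vertex has exactly one coordinate strictly between its bounds, and at least three coordinates at the upper bound.

As a function of the means of the $Q_i$, the variance $\Var(\lambda)$ equals a constant plus $\sum_{i<k}\lambda_i\lambda_k|m_{Q_i}-m_{Q_k}|^2$. The products $\lambda_i\lambda_k$, $i<k$, determine a vertex. So, after arbitrarily small translations of the $Q_i$, distinct vertices have distinct variances. Let $\lambda^*$ be the best vertex. Since $\Var$ is concave,
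\begin{equation}\label{sharp}
\Var(\lambda)\ge\Var_\alpha(\mu^0)+c_0\|\lambda-\lambda^*\|_1
\end{equation}
on the polytope, for some $c_0>0$. In particular $\mu^0$ has a unique trimmed barycenter $b$. Label the atoms so that $\lambda_1^*=\theta\pi_1/\beta$ with $0<\theta<1$, and $\lambda_2^*=\pi_2/\beta$.

\medskip\noindent\emph{The perturbation.} Fix $\gamma\in(\frac{d+4}{3d},\frac12)$ and put $n=|I|^L\sqrt T=T^{3/2-1/r}$. Since $3\gamma/2>1/2+2/d$, we can fix $r$ so large that $n^{-\gamma}=o(g)$ as $L\to\infty$. This also gives $n^{-1/2}=o(g)$ and the hypothesis of Lemma \ref{gadget}. Take $\omega_2=\lambda_1^*/(1-p)$. Translate the unit ball carrying the network to a fixed position, far enough from the supports of the $Q_i$ for Lemma \ref{split} to apply.

Let $\mu^L$ be the law of $(1-m)Q_i+mS$, where $i$ is drawn with probability $\pi_i$ and $S$ is drawn as follows. If $i=1$, then $S=B_\xi$ with $\xi$ uniform. If $i=2$, then $S$ is the test $P$ with probability $p(P)/\lambda_2^*$, and $S=A$ with the remaining probability. For all other $i$, $S=A$. For a small fixed $m>0$, the law $\mu^L$ is supported in $\mathcal E$ and is as close to $\mu^0$ as we wish, uniformly in $L$. We also require $4m\le(1-m)c_0$.

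Consider a trimming of $\mu^L$, and let $\lambda$ be the law of $i$ under it. Changing it by $\|\lambda-\lambda^*\|_1$ in $\ell_1$ norm, we obtain a trimming under which $i$ has law $\lambda^*$. This changes the variance of $S$ by at most $4\|\lambda-\lambda^*\|_1$. Under the new trimming, each test has weight $p(P)$ and $A$ has weight $(1-p)\omega_1$. The $B_\xi$ have weights $(1-p)\omega_2\,\zeta(\xi)$ with $\zeta$ admissible. Lemmas \ref{gadget} and \ref{split} and inequality (\ref{sharp}) thus give
\begin{equation}\label{pop}
\Var_\alpha(\mu^L)\ge V_0+cg,\qquad V_0:=(1-m)\Var_\alpha(\mu^0)+mG_0 .
\end{equation}

\medskip\noindent\emph{The sample.} Draw $n$ observations from $\mu^L$, together with their labels. As a function of the observed tests, choose a codeword $z$ with $z(a)=s$ whenever $P_{a,s}$ is observed and $P_{a,-s}$ is not. Let $\nu=(1-m)b+m\nu_z$.

Define $f=(1-m)\W_2^2(Q_i,b)+m\W_2^2(S,\nu_z)$, except that $\W_2^2(S,\nu_z)$ is replaced by $c_S$ when $S$ is a test. By Lemma \ref{tests}(a), each observation satisfies $\ell_\nu\le f$, unless it is a reading test whose opposite was also observed. In that case $\ell_\nu\le f+4h^2$. A given reading test is observed with probability at most $np_0/|I|^L=q^{-2L}$. The expected contribution of these exceptions to the sample mean is therefore at most $8h^2p_0q^{-2L}=o(g)$.

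Let $\zeta_z$ attain the maximum in (\ref{tail}) for $x=z$. Define $\tau=\beta\lambda_i^*/\pi_i$ if $i\ne1$. If $i=1$, let $\tau$ be $\theta$ times the density of $\zeta_z$ at $\xi$. Then $0\le\tau\le1$ and $\mu^L\tau=\beta$. By Lemma \ref{bulk} and (\ref{tail}), $\mu^L(\tau f)/\beta\le V_0+C/T$.

The sample means of $\tau$ and $\tau f$ are within $O_{\Prob}(n^{-1/2})$ of their $\mu^L$-means, uniformly in $L$. Indeed, on tests these bounded functions do not depend on $z$. On $\{S=A\}$ they are constant for each of the finitely many values of $i$. And, given all the labels other than the vectors $\xi$, the word $z$ is fixed and these vectors are independent and uniform. Adjusting $\tau$ so that its sample mean is exactly $\beta$, we conclude that
\[
V_n\le V_0+C/T+O_{\Prob}(n^{-1/2})+o_{\Prob}(g)=V_0+o_{\Prob}(g).
\]
Together with (\ref{pop}), this shows that $\Prob(V_n<\Var_\alpha(\mu^L)-n^{-\gamma})\to1$ as $L\to\infty$.

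\medskip\noindent\emph{Genericity.} By Theorem \ref{known}, $V_n-V$ is a continuous function of $\mu$ and of the sample. Hence, for each integer $j\ge1$, the set
\[
\bigcup_{n\ge j}\big\{\mu:\ \Prob_\mu(V_n<V-n^{-\gamma})>1-1/j\big\}
\]
is open. We have just shown that it is dense. The set of $\mu$ for which $\B$ has diameter less than $1/j$ is also open, by Theorem \ref{known}, and it contains every $\mu^0$. Intersect these sets over $j$ and over rational $\gamma\in(\frac{d+4}{3d},\frac12)$. Baire's theorem ends the proof.
\end{proof}

\end{document}
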